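# How Many Samples Does a Fully-Connected Net Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training of a fully-connected net commutes with rotations of the data. This symmetry is the standard tool for proving that such nets need more samples than convolutional ones. We prove that, once hyperparameters are optimized, symmetry is the only obstruction. Take any task whose inputs have a density on the unit sphere of $\mathbb R^d$, and any sample size $n>d$. The best error of a two-layer ReLU net, trained by SGD from Gaussian weights, equals the best error of any learner that commutes with rotations and with exchanging the two labels. Only the width, one learning-rate schedule and one weight-decay schedule are tuned, all before seeing the sample.

We then evaluate this error. For uniform inputs and any target computed by a ReLU net, it is asymptotically $\Theta(kd/n)$ with absolute constants, where $k$ is the dimension spanned by the normals of the decision boundary. On the task of Li, Zhang and Arora, the sample complexity is $\Theta(d^2/\varepsilon)$, which settles their open problem. Finally, every ReLU ConvNet of constant depth with $W$ parameters can be learned by a fully-connected net from $\widetilde O((W+d^2)/\varepsilon)$ samples.

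## 1 Introduction

A wide fully-connected (FC) net can represent any given ConvNet, so a sample complexity gap between them must come from training. Building on Ng (2004), Li, Zhang and Arora (2021) identified one mechanism. SGD on an FC net with Gaussian initial weights cannot distinguish a task from its rotations, and so must learn all of them equally well. They gave a single task on which this costs $\Omega(d^2)$ samples, while a ConvNet needs $O(1)$.

Their bound holds simultaneously for every width, depth, learning-rate schedule and $\ell_2$ penalty. It therefore concerns the best error that FC nets can reach under any choice of hyperparameters. That work and its successors bound this quantity from below on selected tasks. They do not determine it, and they leave open whether rotations are a small part of the explanation or all of it. SGD is a very particular equivariant algorithm, and it could be far worse than the best one.

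We show that it is not worse at all. Call a learner *symmetric* if it commutes with rotations and with exchanging the two labels. Our results, for inputs of unit length, are as follows.

- **Symmetry determines the error exactly (Theorem 5.2).** SGD on a two-layer ReLU net matches every symmetric learner, using the same $n$ examples. All weights share one learning rate and one weight decay at each step.
- **The learning curve of every ReLU target (Theorem 5.3).** For uniform inputs and large $n$, the optimal FC error lies between $D/(70n)$ and $(4+o(1))D/n$. Here $D$ is the dimension of the target's orbit under rotations. The constants do not depend on the size or depth of the target.
- **The open problem of Li et al. (Theorem 5.5).** Their task requires $\Omega(d^2/\varepsilon)$ samples, and SGD attains this rate. Their lower bound was about $d^2/\sqrt\varepsilon$.
- **A ceiling on the advantage of convolution (Theorem 5.6).** An FC net learns any ReLU ConvNet with $W$ parameters as if there were $W+d^2$ parameters. For ConvNets of constant depth and polynomial size, no single-task separation valid for all hyperparameters can exceed $O(d^2\log d/\varepsilon)$.

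**Scope.** These theorems concern optimal hyperparameters, and our schedules are not practical ones. They use many epochs in a fixed order, idle steps, decay factors anywhere in $[-1,1]$, and very fine precision. Width and training time are polynomial when the simulated learner is efficient in the sense of Theorem 5.1. Otherwise they can be very large.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents two warm-up arguments and outlines the proofs. Section 5 contains the theorems. The two long proofs are in Appendices A and B.

## 2 Related Works

Wang and Wu (2023) and Lahoti et al. (2024) extend the equivariance method to separate convolutional, locally connected and FC nets. Mori and Weber (2026) compare the first two through high-dimensional SGD dynamics. Our Theorem 5.2 is a converse to the equivariance method.

Malach and Shalev-Shwartz (2021) and Abbe and Boix-Adserà (2022) prove computational lower bounds for FC nets. Barzilai and Shamir (2026) prove lower bounds for one-pass SGD under conditions on the step size and the gradients. These results restrict the training procedure or its running time, and are compatible with ours.

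The closest positive results are those of Abbe and Sandon (2020) and Abbe et al. (2021). They show that gradient training can emulate arbitrary learners when the network and its initial weights are built for that purpose. Chatziafratis, Roughgarden and Wang (2019) encode computations in specially chosen training data. In our setting the architecture, the initialization and the data are all prescribed, and no extra sample may be used. We borrow the storage of stacks in real numbers from Siegelmann and Sontag (1995), and multiplication by commutators from Ben-Or and Cleve (1992).

Our lower bounds use the counting method of Benedek and Itai (1991) and Long (1995). Learning curves of order dimension$/n$ are a classical theme (Amari, 1993; Haussler, Kearns and Schapire, 1994). To get absolute constants for the classification error, we use the zonoid of a Poisson hyperplane process and its polar body. Both are standard in stochastic geometry (Schneider and Weil, 2008).

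## 3 Notation and Preliminaries

A *task* $P$ is a distribution on $\mathbb S^{d-1}\times\{\pm1\}$, where $d\ge2$, with input marginal $P_{\mathcal X}$. A *learner* $\mathcal A$ is a measurable, possibly randomized map from a dataset $S=((x_i,y_i))_{i\le n}$ to a classifier. Its *error* is $\Pr[\mathcal A(S)(x)\ne y]$, where $S\sim P^n$ and $(x,y)\sim P$ is fresh. The distance between two classifiers is their probability of disagreement.

### 3.1 The model and the training algorithm

Let $\sigma(u)=\max(u,0)$, with $\sigma'(0)=0$. Write $\hat x=(x,1)/\sqrt2$. These are unit vectors with nonnegative pairwise inner products. A two-layer net of width $m$, with biases absorbed into $w_j\in\mathbb R^{d+1}$, is

$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma\big(w_j\cdot(x,1)\big)=\sqrt2\sum_{j=1}^m a_j\,\sigma(w_j\cdot\hat x).$$

Fix any $s>0$. Fix any loss $\ell$ that is continuously differentiable near $0$ with $\ell'(0)<0$, such as the logistic, hinge or square loss.

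**Definition 3.1 (Plain SGD).** Draw all entries of $\theta_0$ independently from $N(0,s^2)$. For $0\le t<T$, put $i=1+(t\bmod n)$ and

$$\theta_{t+1}=(1-\lambda_t)\theta_t-\eta_t\nabla_\theta\,\ell\big(y_if_{\theta_t}(x_i)\big).\tag{1}$$

Output $\operatorname{sign}f_{\theta_T}$, breaking ties by $y_1$. The *schedule* consists of numbers $\eta_t\in[0,1]$ and $\lambda_t\in[0,2]$ that depend on neither $S$ nor $\theta_0$.

### 3.2 Symmetric learners

**Definition 3.2.** A learner is *symmetric* if, for all $U\in O(d)$ and $b\in\{\pm1\}$, the classifier

$$x\mapsto b\,\mathcal A\big((Ux_i,by_i)_{i\le n}\big)(Ux)$$

has the same law as $\mathcal A(S)$. It is *orthogonally equivariant* if this holds for $b=1$.

Consider FC nets of any depth, width and activation, with i.i.d. centered Gaussian weights in each layer. Train them on a loss $\ell(yf)$ by GD or SGD, with any schedules of learning rate, momentum and weight decay. These learners are orthogonally equivariant (Li et al., 2021, Appendix C). They are also symmetric, because negating both the labels and the last layer commutes with training.

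Let $E_{\rm SGD}(P,n)$ be the infimum of the error over widths and schedules in Definition 3.1. Let $E_{\rm FC}(P,n)$ be the infimum over all the FC learners just described, and $E_{\rm sym}(P,n)$ the infimum over all symmetric learners. Then

$$E_{\rm sym}(P,n)\le E_{\rm FC}(P,n)\le E_{\rm SGD}(P,n).\tag{2}$$

## 4 Warm-up Examples and Proof Overview

### 4.1 Example 1: two registers inside one neuron

Suppose the weights are so small that $\ell'(yf)$ is essentially constant. Then the neurons evolve independently. Take one neuron $(a,w)$, assume $y_1=1$, and put $z=w\cdot\hat x_1$. If $z>0$, a step on the first example sends $(a,z)$ to $(a+tz,z+ta)$, where $t$ is proportional to the learning rate. In the coordinates $p=z+a$ and $q=z-a$, this reads

$$(p,q)\mapsto\big((1+t)p,\ (1-t)q\big)\qquad\text{if }p+q>0.$$

So the schedule can rescale two real numbers by factors that do not depend on the data. The ReLU supplies a conditional branch.

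### 4.2 Example 2: counting label vectors

**Lemma 4.1 (after Benedek and Itai).** Let $M$ targets have pairwise distances greater than $2r$ under $P_{\mathcal X}$. Let $\Pi$ be the number of label vectors that they induce on $n$ random inputs. The error of any learner, averaged over these targets, is at least $r(1-\mathbb E\Pi/M)$.

*Proof.* Fix the inputs and the learner's randomness. Each label vector yields one classifier, which is within distance $r$ of at most one target. So at most $\Pi$ targets are learned to within $r$. ∎

For rotation-invariant inputs, an equivariant learner has the same error on all rotations of a target. Applied to those rotations, the lemma bounds the error on a single task.

### 4.3 Proof overview

For the converse, we turn $p$ and $q$ into the two halves of a tape. Small steps on the other examples, placed between large rescalings, pass information between the tape and the rest of $w$. Each neuron reads the labels and the Gram matrix, and runs the desired learner. It then uses its own random initialization to choose one unit of the learner's output network, and becomes a multiple of that unit. The sum over neurons approximates the whole network.

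For the learning curve, we look at rotations within distance $O(1/n)$ of the identity. At this scale the examples cut the space of rotations like random hyperplanes. The density of cells is the volume of a convex body $Z$, while error is measured by the polar body $Z^\circ$. The Blaschke–Santaló inequality bounds the product of the two volumes, whatever the target is.

## 5 Upper and Lower Bounds

### 5.1 Plain SGD matches every symmetric learner

Fix $n\ge2$, an integer $N\ge1$ and $\gamma\in(0,1/2)$. Call a dataset *regular* if $|x_1\cdot x_i|\le1-\gamma$ for all $i\ge2$, and every $N\,x_i\cdot x_j$ is at distance at least $\gamma$ from $\mathbb Z+\frac12$.

**Theorem 5.1 (Simulation).** Let $\mathcal C$ be a Boolean circuit that receives the signs $y_1y_i$ and the nearest integers to $N\,x_i\cdot x_j$. Suppose it outputs rational $\alpha_l\in[-1,1]$ and $c_l\in\mathbb Q^n$ with $\|c_l\|_1\le1$, for $l\le K$. Put

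$$g_S(x)=y_1\sum_{l=1}^K\alpha_l\,\sigma\Big(\sum_{i=1}^n c_{li}\,\hat x_i\cdot\hat x\Big).$$

For all $\varepsilon,\delta\in(0,1/2)$, there are a width $m\le\operatorname{poly}(K/(\varepsilon\delta))$ and a schedule of length $T\le\operatorname{poly}(n,|\mathcal C|,\log\frac{N}{\gamma\varepsilon\delta})$ with the following property. For every regular $S$, with probability at least $1-\delta$ over $\theta_0$, a positive multiple of $f_{\theta_T}$ is within $\varepsilon$ of $g_S$ on the whole sphere.

The proof is in Appendix A. It leads to our main theorem.

**Theorem 5.2 (Symmetry is the only obstruction).** Let $P_{\mathcal X}$ have a density on the sphere, and let $n\ge d+1$.

1. Let $\mathcal A$ be a deterministic symmetric learner and let $\delta>0$. There are a width and a schedule such that, on every task with marginal $P_{\mathcal X}$, plain SGD and $\mathcal A$ disagree on a fresh input with probability at most $\delta$.
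2. Every task $P$ with marginal $P_{\mathcal X}$ satisfies
$$E_{\rm SGD}(P,n)=E_{\rm FC}(P,n)=E_{\rm sym}(P,n).$$

*Proof.* **Part 1.** By a union bound, it suffices to get disagreement probability at most $2^{-n}\delta$ for each fixed label vector $y$. By symmetry we may take $y_1=1$. Put $\delta'=2^{-n}\delta/4$.

Let $G=(\hat x_i\cdot\hat x_j)_{i,j}$ and $\psi=(\hat x_i\cdot\hat x)_i$. These determine $(x_1,\dots,x_n,x)$ up to a common orthogonal map. Hence $\mathcal A(S)(x)=\Phi(G,\psi)$ for a measurable function $\Phi$ with values $\pm1$. Two-layer ReLU nets are dense in the continuous functions on a compact set (Leshno et al., 1993), and hence in $L^1$ of any probability measure on that set. So some function

$$\Psi(G,\psi)=\sum_l\alpha_l\,\sigma\big(e_l\cdot\psi+\langle B_l,G\rangle+\beta_l\big)$$

is within $1/4$ of $\Phi$, except with probability $\delta'$.

Almost surely the $\hat x_i$ span $\mathbb R^{d+1}$. In that case $(G^+\mathbf 1)\cdot\psi=1$, where $G^+$ is the pseudoinverse. Therefore

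$$\Psi=\sum_l\alpha_l\,\sigma\big(c_l(G)\cdot\psi\big),\qquad c_l(G)=e_l+\big(\langle B_l,G\rangle+\beta_l\big)G^+\mathbf 1.$$

Each $c_l$ is continuous on matrices of rank $d+1$. Choose a compact set of such matrices with probability at least $1-\delta'$. For large $N$, uniform continuity on this set lets us replace $\alpha_l$ and $c_l(G)$ by rationals that depend only on $y$ and the rounded inner products, while changing $\Psi$ by at most $1/4$.

After a positive rescaling, this finite table is a circuit as in Theorem 5.1. Inner products of distinct inputs have no atoms, so for small $\gamma$ the dataset is regular except with probability $\delta'$. Apply Theorem 5.1 with failure probability $\delta'$ and with accuracy corresponding to $1/4$ before the rescaling. Outside the four exceptional events, the trained net has sign $\Phi$.

**Part 2.** Let $\mathcal A$ be symmetric, and let $\bar{\mathcal A}(S,x)\in[-1,1]$ be its mean prediction. For $\xi\in[-1,1]$ define

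$$\mathcal A_\xi(S)(x)=y_1\operatorname{sign}\big(y_1\bar{\mathcal A}(S,x)-\xi\big),$$

with $\operatorname{sign}0=1$. This learner is deterministic and symmetric. For uniform $\xi$ its mean prediction is $\bar{\mathcal A}$, so some $\mathcal A_\xi$ has error at most that of $\mathcal A$ on $P$. Part 1 gives $E_{\rm SGD}\le E_{\rm sym}$, and (2) finishes the proof. ∎

### 5.2 The learning curve of every ReLU target

Call a target *polyhedral* if it is constant on each cell of some finite arrangement of affine hyperplanes. This covers every net built from affine maps, ReLUs, and max or average pooling. Consider the hyperplanes that contain a $(d-2)$-dimensional piece of the decision boundary on the sphere. The *rank* of the target is the dimension of the span of their normals.

**Theorem 5.3.** Let $d\ge4$. Let $P$ have uniform inputs labeled by a polyhedral target of rank $k\ge1$, and put $D=k(2d-k-1)/2$. Then

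$$\frac{D}{8\pi e}\le\liminf_{n\to\infty}\,nE_{\rm FC}(P,n)\le\limsup_{n\to\infty}\,nE_{\rm FC}(P,n)\le4D.$$

The proof is in Appendix B. An FC net thus pays about $d/\varepsilon$ samples for each independent direction in the target, even when the directions are shifted copies of one filter.

For example, take $\operatorname{sign}\big(\sum_{i\le d/2}|x_i|-\sum_{i>d/2}|x_i|\big)$. Every sign vector is normal to a piece of its boundary, so $k=d$ and the optimal FC error is $\Theta(d^2/n)$. A ConvNet with two pooling regions only has to fit a linear classifier in two variables.

### 5.3 Bounds at finite sample size

**Lemma 5.4.** Let $\mathcal H$ be a class of targets closed under orthogonal maps and negation, with VC dimension $V$. Let $P_{\mathcal X}$ have a density and let $n\ge d+1$. Then one width and one schedule give plain SGD error at most $5V/n$ on every target in $\mathcal H$.

*Proof.* The one-inclusion learner has error at most $2V/(n+1)$ for every input distribution and every target in $\mathcal H$ (Haussler, Littlestone and Warmuth, 1994). Conjugate it by a uniformly random element of $O(d)\times\{\pm1\}$, and take the majority prediction, breaking ties by $y_1$. The result is deterministic and symmetric, with error at most $4V/(n+1)$. Apply part 1 of Theorem 5.2. ∎

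**Theorem 5.5 (The task of Li, Zhang and Arora).** Let $d\ge4$ be even, and let $h^*(x)=\operatorname{sign}\big(\sum_{i\le d/2}x_i^2-\sum_{i>d/2}x_i^2\big)$. Let $\varepsilon$ be below a small absolute constant. Every orthogonally equivariant learner needs $\Omega(d^2/\varepsilon)$ samples to reach error $\varepsilon$ on $h^*$, whether the inputs are standard Gaussian or uniform on the sphere. On the sphere, $O(d^2/\varepsilon)$ samples suffice for plain SGD.

*Proof.* **Upper bound.** Signs of quadratic forms have VC dimension $O(d^2)$. Apply Lemma 5.4.

**Lower bound.** Put $r=d/2$ and $D=r(r-1)/2$. Li et al. (2021, Appendix D) show that the targets $\operatorname{sign}(x_{1:r}^\top Ux_{r+1:d})$, for $U\in O(r)$, are orthogonal transforms of $h^*$. They also show that $(c/\varepsilon)^D$ of these have pairwise distances above $4\varepsilon$, for an absolute $c>0$. The distances are the same under both input laws. By Lemma 4.1, error $\varepsilon$ requires $\mathbb E\Pi\ge\frac12(c/\varepsilon)^D$.

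We use the following bound of Basu, Pollack and Roy (2005). On a real variety of dimension $D$ in $\mathbb R^b$ defined by quadratics, $n$ polynomials of degree at most two realize at most $2\cdot3^{b-1}\sum_{j\le D}4^j\binom nj$ sign vectors.

Each label is the sign of a linear function on the variety $O(r)\subset\mathbb R^{r^2}$, and $r^2\le4D$. Hence $\Pi\le(324e\max(n,D)/D)^D$. For small $\varepsilon$, the two bounds force $n=\Omega(D/\varepsilon)$. ∎

**Theorem 5.6 (The price of full connectivity is additive).** Fix a ReLU architecture with $W$ free parameters, arbitrary weight sharing, $L$ layers and $J\ge2$ units. Let $P_{\mathcal X}$ have a density and let $\varepsilon\in(0,1)$. With one width and one schedule, plain SGD learns every target computed by this architecture to error $\varepsilon$ from

$$n=O\big((W+d^2)L\log J/\varepsilon\big)$$

samples. For a single fixed target one may take $W=0$.

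*Proof.* Precede the architecture by an arbitrary $d\times d$ matrix, and allow its output label to be negated. The resulting class is closed as Lemma 5.4 requires, and it has $W'=W+d^2$ real parameters.

We count label vectors layer by layer, as in Bartlett et al. (2019). Fix $n\ge W'$ inputs and the activation patterns of the earlier layers. The preactivations of the next layer are then at most $nJ$ polynomials of degree at most $L+1$ in the parameters. They have at most $(50(L+1)nJ/W')^{W'}$ sign vectors (Matoušek, 2002, Section 6.2). So there are at most $2(50(L+1)nJ/W')^{W'L}$ label vectors, and the VC dimension is $O(W'L\log J)$. Apply Lemma 5.4. ∎

## 6 Conclusion

With optimal hyperparameters, FC nets are exactly as sample-efficient as their symmetry allows. On ReLU targets with uniform inputs, their asymptotic cost is set by the dimension of the rotation orbit. Any larger gap must come from restrictions on training, such as limited precision, limited time or simple schedules.

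We do not know whether Theorem 5.2 holds for full-batch descent or without weight decay. We also leave open the analogous question for Adam and its smaller symmetry group.

## A Proof of Theorem 5.1

By the label symmetry, we assume $y_1=1$.

### A.1 From SGD steps to moves

A step (1) on example $i$ acts on each neuron by

$$(a,w)\leftarrow(1-\lambda)(a,w)+\kappa\tau y_i\,\mathbf 1[w\cdot\hat x_i>0]\,(w\cdot\hat x_i,\ a\hat x_i),\tag{3}$$

where $\tau=\sqrt2\,|\ell'(0)|\,\eta$ and $\kappa=\ell'(y_if_\theta(x_i))/\ell'(0)$. For real $t$, define the *move*

$$M_i^\pm(t):\quad(a,w)\leftarrow(a,w)+ty_i\,\mathbf 1[\pm w\cdot\hat x_i>0]\,(w\cdot\hat x_i,\ a\hat x_i).$$

A move *fires* if its indicator is $1$. Moves are positively homogeneous, so we may normalize each neuron by any positive factor.

Every move can be performed in $O(n)$ SGD steps, up to a common positive factor and with $t$ replaced by $\kappa t$:

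- Steps with $\eta=\lambda=0$ wait for example $i$.
- A step with $\eta=0$ and $\lambda=2$ negates all weights.
- For $M_i^+(t)$, choose a small $c\ne0$ with $ct\ge0$, and take $1-\lambda=c$ and $\tau=ct$. If $c<0$, negate afterwards.
- For $M_i^-(t)$, negate before and after $M_i^+(t)$.

Neurons interact only through $\kappa$. Once the rest of the schedule and a tolerance $\nu>0$ are fixed, we prepend an epoch that just multiplies $\theta$ by a tiny positive number. Exclude an event of probability $\delta/4$ on which $\|\theta_0\|$ is large. By induction on (3), the weights then stay so small that $|\kappa-1|\le\nu$ at every later step.

Write $w=z\hat x_1+v$ with $v\perp\hat x_1$, and put $p=z+a$ and $q=z-a$. For $i,j\ge2$ let

$$\rho_i=\hat x_1\cdot\hat x_i,\qquad u_i=y_i(\hat x_i-\rho_i\hat x_1),\qquad H_{ij}=u_i\cdot u_j.$$

Regularity gives $\rho_i\ge\gamma/2$ and $H_{ii}=1-\rho_i^2\ge\gamma/2$.

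The move $M_1^\pm(t)$ fires when $\pm(p+q)>0$. It multiplies $p$ by $1+t$ and $q$ by $1-t$, and it fixes $v$.

For $i\ge2$, the move $M_i^\pm(t)$ fires when $\pm\big(\rho_i(p+q)/2+y_i\,v\cdot u_i\big)>0$. Its increments are

$$\Delta p=t(y_i\rho_ip+v\cdot u_i),\qquad\Delta q=-t(y_i\rho_iq+v\cdot u_i),\qquad\Delta v=\tfrac t2(p-q)u_i.\tag{4}$$

Exchanging $p$ with $q$ and negating $t$ preserves all these rules. So each construction below has a mirror image.

### A.2 Implementable operations

Let $\mathcal S$ be the compact set of datasets with $y_1=1$ and $|x_1\cdot x_i|\le1-\gamma$ for $i\ge2$. An *operation* is a continuous map that takes a state $(a,w)$ and a dataset to a new state. Its domain is an open subset of $\mathbb R^{d+2}\times\mathcal S$.

Call an operation *implementable at cost $L$* if the following holds. For every compact subset of its domain and every accuracy, some fixed list of at most $L$ moves approximates it to that accuracy on that set. Moreover, for some $\nu>0$, this remains true when the parameters $t$ are multiplied by arbitrary factors in $[1-\nu,1+\nu]$.

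Compositions of implementable operations are implementable, by uniform continuity on compact neighborhoods, and their costs add. A limit, uniform on compact sets, of operations of bounded cost is also implementable.

Put $\zeta=v\cdot u_2$. This number will serve as the unit of length.

**Lemma A.1.** For constants $\alpha,\beta>0$ and $t,\vartheta\in\mathbb R$, and indices $i,j,l\ge2$, the following operations have cost $O(1)$.

1. The scaling $S^+(\alpha,\beta)$, which sends $(p,q)$ to $(\alpha p,\beta q)$ on $\{p>0,\ p+q>0\}$ and is the identity on $\{p+q<0\}$. Likewise $S^-(\alpha,\beta)$, which scales on $\{q<0,\ p+q<0\}$ and is the identity on $\{p+q>0\}$.
2. On $\{p>0,\ p+q>0\}$: add $t\,v\cdot u_i$ or $ty_i|v\cdot u_i|$ to $q$.
3. On $\{p>0,\ p+q>0\}$: add $tp\,u_i$ to $v$.
4. Where $p,q>0$ both before and after: add $tH_{ij}p$ or $ty_iH_{ii}p$ to $q$.
5. On $\{p,q>0\}$: add $tH_{ij}p\,u_l$ to $v$.
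6. On $\{p,q>0,\ q\ne\vartheta\zeta\}$: multiply $p$ by $\alpha$ if $q>\vartheta\zeta$.

*Proof.* Fix a compact subset of the domain. Below, $\mu>0$ is small, $\Lambda$ is large, and all estimates are uniform on this set.

(1) Choose $\mu$ so that $\mu|q|\le p$ on the part of the set where $p+q>0$. There is a $t_2>1$ with

$$\frac{\alpha}{(2+\mu)(1+t_2)}+\frac{\beta}{\mu(t_2-1)}=2,$$

because the left side decreases from $\infty$ to $0$. Write the two summands as $1+t_3$ and $1-t_3$. Apply $M_1^+(1+\mu)$, $M_1^+(t_2)$ and $M_1^+(t_3)$.

If $p+q<0$, nothing fires. Otherwise the successive states are

$$\big((2+\mu)p,\,-\mu q\big),\qquad\big((2+\mu)(1+t_2)p,\ \mu(t_2-1)q\big),\qquad(\alpha p,\beta q).$$

The first two have positive coordinate sums, so all three moves fire. These inequalities are strict on a compact set, so small changes in the parameters are harmless. The substitution $(p,q)\mapsto(-q,-p)$ gives $S^-$.

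(2) Put $c=v\cdot u_i$. Apply

$$S^+(\mu,\mu^2),\qquad M_i^+(-\mu^2t_+),\qquad M_i^-(-\mu^2t_-),\qquad S^+(\mu^{-1},\mu^{-2}).$$

The last scaling is valid because $p$ still has order $\mu$ while $q=O(\mu^2)$. By (4), in the restored scale, a middle move that fires adds $t_\pm c+O(\mu)$ to $q$. It changes $p$ and $v$ by $O(\mu)$.

Both middle moves test the sign of $y_ic+O(\mu)$. If $|c|\ge\sqrt\mu$, exactly the move with the sign of $y_ic$ fires. If $|c|<\sqrt\mu$, both the actual and the desired increments are $O(\sqrt\mu)$. Take $t_\pm=t$ for the first operation and $t_\pm=\pm t$ for the second. For fixed $\mu$, these estimates survive sufficiently small errors in the scalings and in $t_\pm$.

(3) Apply $S^+(\mu^{-1},1)$, $M_i^+(2\mu t)$ and $S^+(\mu,1)$. The middle move fires because $\rho_i\ge\gamma/2$. By (4), the result is the desired one up to $O(\mu)$.

(4) Add $\Lambda pu_i$ to $v$, add $(t/\Lambda)\,v\cdot u_j$ to $q$, and subtract $\Lambda pu_i$ from $v$. This adds $tH_{ij}p+O(1/\Lambda)$ to $q$. The other form of item 2, with $j=i$, gives $ty_iH_{ii}p+O(1/\Lambda)$.

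(5) Subtract $(t/\mu)qu_l$ from $v$, and add $\mu H_{ij}p$ to $q$. Then add $(t/\mu)qu_l$ to $v$, and subtract $\mu H_{ij}p$ from $q$. For small $\mu$, the register $q$ stays positive.

(6) Apply in order

$$S^+(\mu,1),\quad q\leftarrow q-\vartheta\zeta,\quad S^+(\alpha\Lambda,1),\quad S^-(\Lambda,1),\quad q\leftarrow q+\vartheta\zeta,\quad S^+\big((\mu\Lambda)^{-1},1\big).$$

Choose $\mu$ so small that, after the second operation, $p+q$ has the sign of $q$. Choose $\Lambda$ so large that either middle scaling makes $p+q$ positive. Exactly one of these two scalings then acts, and the last two operations are valid. ∎

### A.3 A neuron as a computer

Normalize so that $\zeta=1$. Define registers $X=p-R$ and $Y=q-R$, where the constant $R$ is large compared with all the register values and constants of the program. Put

$$\bar u_i=H_{22}u_i-H_{2i}u_2.$$

Since $\bar u_i\cdot u_2=0$, adding multiples of $\bar u_i$ to $v$ preserves $\zeta$.

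**Lemma A.2.** The following instructions and their mirror images have cost $O(1)$.

- **Affine:** $X\leftarrow\alpha X+\beta$, for $\alpha\ge0$ and real $\beta$.
- **Test:** add $\beta$ to $X$ if $Y>\vartheta$, provided $Y\neq\vartheta$.
- **Read:** add $H_{ij}$ or $y_iH_{ii}$ to $Y$.
- **Write:** add $(\alpha X+\beta)\bar u_i$ to $v$, for real $\alpha,\beta$.

*Proof.* Item 2 of Lemma A.1 with $i=2$ adds constants to a register. With item 1 this gives Affine, where $\alpha=0$ is obtained as a limit.

For Test, use item 6 to double $p$ conditionally. Then subtract $2\beta$, halve $p$ under the same condition, and add $2\beta$.

For Read, first raise $q$ by $2R$ to keep it positive. Add $H_{ij}p$ to $q$, lower $p$ by one, and subtract $H_{ij}p$ from $q$. Then undo the two shifts. The same works for $y_iH_{ii}$.

For Write, two uses of item 5 add any constant multiple of $p\,\bar u_i$ to $v$. Taking the difference between $p$ and $p-1$ adds any constant multiple of $\bar u_i$. Combine the two. ∎

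To *push* a bit $b$ on a register with value $X\in[0,1]$, replace $X$ by $(X+3b)/4$. A register can thus hold a stack of bits on top of an arbitrary number in $[0,1]$. The two stacks form a tape.

**Lemma A.3.** Each of the following takes a fixed list of instructions, of length polynomial in the tape length, the circuit size and $B$.

1. Evaluate a given circuit on bits of the tape, arrange the bits in a given order, and move the whole tape into $X$.
2. With the tape in $X$, push the first $B$ binary digits of a number $Y\in[0,1]$. If $Y$ is at distance at least $\tau_0$ from $2^{-B}\mathbb Z$, all tests on $Y$ have margin at least $\tau_0$.
3. Pop a $B$-bit number in $[0,1)$ from one stack, and load it into the other register with error $2^{-B-1}$.

All other tests have margins bounded below in terms of $B$ alone.

*Proof.* (1) The top $j\le3$ bits of a stack place its value in one of $2^j$ intervals separated by gaps. So Affine and Test can push on $X$ any string of at most three bits determined by the top $j$ bits of $Y$. If this string determines those bits, we can then pop them from $Y$: multiply $Y$ by $4^j$, and subtract a constant selected by tests on $X$.

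In this way we can move the head, exchange adjacent bits, and insert a constant, a copy of a bit, or the NAND of two adjacent bits. This evaluates any circuit. Intermediate bits remain on the tape.

(2) Repeat $B$ times: push $b=\mathbf 1[Y>1/2]$ on $X$, and then set $Y\leftarrow2Y-b$ by testing $X$.

(3) Start from $Y=1/2$, with the least significant bit on top of $X$. Repeat $B$ times: set $Y\leftarrow(Y+b)/2$, where $b$ is the top bit of $X$, and pop $b$ by testing whether $Y>1/2$. This test has margin at least $2^{-B-1}$. ∎

We can also finish with a prescribed number in each register. Load the first number into $Y$, and move the bits of the second on top of it. Then erase $X$ and load those bits into $X$. This uncovers the first number.

### A.4 The program

Let $\varepsilon'$ be a small constant multiple of $\varepsilon/K$, and let $K'=4K$. We first describe the run with exact operations.

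**Step 1: normal form.** Take two SGD steps on example 1 with $\lambda=1$ and $\eta>0$. By (3), up to a common positive factor, each sends $(a,w)$ to $\mathbf 1[z>0](z,a\hat x_1)$. A neuron with initial values $a,z>0$ becomes $(a,z\hat x_1)$, and we call it *live*. Every other neuron becomes zero and stays zero.

The initial $a$ and $z$ are independent $N(0,s^2)$ variables, whatever the data. For a live neuron put $\omega=a/(a+z)$. Say that it has *type* $l\le K'$ if $(l-1)/K'<\omega\le l/K'$.

Substitute $(a,z)=sr(\omega,1-\omega)$ and integrate over $r>0$. This shows that $\omega$ has conditional density at most $4/\pi$, and that

$$\pi_l:=\mathbb E\Big[\frac{(a+z)^2}{s^2}\mathbf 1[\text{live, type }l]\Big]=\frac1\pi\int_{(l-1)/K'}^{l/K'}\frac{d\omega}{(\omega^2+(1-\omega)^2)^2}\ge\frac1{\pi K'}.$$

By Chebyshev's inequality, a width $m=\operatorname{poly}(K/(\varepsilon\delta))$ ensures that, with probability at least $1-\delta/4$,

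$$\Big|\frac1{m\pi_l}\sum_{j\text{ live, of type }l}\frac{(a_j+z_j)^2}{s^2}-1\Big|\le\varepsilon'\qquad\text{for all }l.\tag{5}$$

Now add $pu_2$ to $v$. After dividing the neuron by $(a+z)H_{22}$, we have

$$p=\frac1{H_{22}},\qquad q=\frac{1-2\omega}{H_{22}},\qquad v=\frac{u_2}{H_{22}},\qquad\zeta=1.$$

Add $R$ to $q$, reset $p$ to $R$, and apply Affine to $Y$. We obtain $X=0$ and

$$Y=\frac12+\frac{\gamma(1-2\omega)}{4H_{22}}\in[0,1].$$

This value has density $O(1/\gamma)$.

**Step 2: read the data.** Record $B_1$ binary digits of $Y$, and call the recorded number $\tilde\omega$. For each quantity $H$ among the $H_{ij}$ and $y_iH_{ii}$, load a copy of $\tilde\omega$ into $Y$ and add $H$. Then apply $Y\leftarrow(Y+2)/4$ and record $B_0<B_1$ digits. The tape now determines every $H$ to within $O(2^{-B_0})$.

The random offset $\tilde\omega$ keeps the tests away from ties. Each of its values has probability $O(2^{-B_1}/\gamma)$. So for $\tau_0<2^{-B_1-3}$, the probability that some digit extraction violates the condition of Lemma A.3(2) is

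$$O\big((2^{B_1}\tau_0+n^22^{B_0-B_1})/\gamma\big).\tag{6}$$

A circuit now recovers the labels and approximates the inner products, using

$$y_i=\operatorname{sign}(y_iH_{ii}),\qquad\rho_i=\sqrt{1-H_{ii}},\qquad\hat x_i\cdot\hat x_j=y_iy_jH_{ij}+\rho_i\rho_j.$$

Take $B_0$ to be a large multiple of $\log(nNmK/(\gamma\varepsilon\delta))$. By regularity, every neuron obtains the correct input for $\mathcal C$, and then evaluates $\mathcal C$. It also finds its own type, unless $\omega$ is within $O(2^{-B_0}/\gamma)$ of a multiple of $1/K'$.

Take $B_1=2B_0$ and $\tau_0=2^{-2B_1}$. By (6) and a union bound, with probability at least $1-\delta/4$, no live neuron violates the margin condition or has $\omega$ that close to a multiple of $1/K'$.

**Step 3: choose a destination.** We first rewrite $g_S$ so that all its weight vectors have a positive $\hat x_1$-coordinate. Let $w=w'+z\hat x_1$ with $w'\perp\hat x_1$, and put $z_\pm=\sigma(\pm z)$. Since $\hat x_1\cdot\hat x\ge0$,

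$$\sigma(w\cdot\hat x)=\sigma\big((w'+z_+\hat x_1)\cdot\hat x\big)+\sigma\big((-w'+z_-\hat x_1)\cdot\hat x\big)-\sigma(-w'\cdot\hat x)-\sigma(z_-\hat x_1\cdot\hat x).$$

This is immediate for $z\ge0$. For $z<0$ it follows from $\sigma(u)-\sigma(-u)=u$.

Apply the identity to each unit of $g_S$, and add $\varepsilon'\hat x_1$ to every resulting vector. We get a net

$$g'(x)=\sum_{l\le K'}\alpha'_l\,\sigma(w_l\cdot\hat x)$$

within $K'\varepsilon'$ of $g_S$. It satisfies $|\alpha'_l|\le1$, $\|w_l\|\le2$ and $z_l:=w_l\cdot\hat x_1\ge\varepsilon'$.

Put $t=6/(\gamma\varepsilon')$ and $\chi_l=w_l\cdot u_2+tz_lH_{22}$, so that $\chi_l\ge1$. The destination of a neuron of type $l$ is

$$w^*=\frac{w_l+tz_lu_2}{\chi_l},\qquad a^*=\frac{\iota\,\chi_l\,\alpha'_l}{\pi_l}.$$

Here $\iota=1/\operatorname{poly}(K/(\gamma\varepsilon))$ is a constant small enough that $|a^*|\le z_l/(2\chi_l)$ always holds. The destination therefore has $p^*,q^*>0$ and $v^*\cdot u_2=1$.

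The output of $\mathcal C$ gives explicit coefficients with $v^*=\sum_{i\ge2}e_iu_i$. Because $v^*\cdot u_2=1$,

$$v^*=\frac{u_2}{H_{22}}+\sum_{i\ge2}\frac{e_i}{H_{22}}\,\bar u_i.\tag{7}$$

The numbers $p^*$, $q^*$ and $e_i/H_{22}$ are bounded by $\operatorname{poly}(nK/(\gamma\varepsilon))$. Given the output of $\mathcal C$, their Lipschitz constants as functions of $(H_{ij})$ obey a bound of the same form. So a circuit of polynomial size, with approximations to the $\pi_l$ built in, computes them to within $2^{-B_0}\operatorname{poly}(nK/(\gamma\varepsilon))$.

**Step 4: go there.** For each $i\ge2$, load $e_i/H_{22}$, rescaled affinely into $[0,1)$, and apply Write. By (7), this brings $v$ to $v^*$, up to rounding.

Next load rescaled copies of $p^*$ and $q^*$ into the two registers. Scalings and translations then bring $(p,q)$ to $(p^*,q^*)$, again up to rounding.

Finally subtract $\frac t2(p+q)u_2$ from $v$, using Lemma A.1(3) and its mirror image. The neuron is now close to $(a^*,w_l/\chi_l)$. By the choice of $B_0$, it satisfies

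$$\Big|a\,\sigma(w\cdot\hat x)-\frac{\iota\,\alpha'_l}{\pi_l}\,\sigma(w_l\cdot\hat x)\Big|\le\iota\varepsilon'\qquad\text{for all }x\in\mathbb S^{d-1}.\tag{8}$$

**Step 5: from the program to a schedule.** Consider the pairs $(\omega,S)$ for which $S$ is regular, $\omega$ keeps the distance required in Step 2, and all tests have the stated margins. These conditions are closed, by induction along the program. So they define a compact subset of the domain of the composed operation.

By Section A.2, one list of moves achieves (8) on this whole set with error $2\iota\varepsilon'$, for some tolerance $\nu>0$. It uses $O(1)$ moves per instruction. Section A.1 turns this list into a schedule with $O(n)$ steps per move. The schedule depends on neither $S$ nor $\theta_0$, and it has the stated length.

Up to a factor common to all neurons, neuron $j$ was divided by its initial value $a_j+z_j$. Its contribution to $f_{\theta_T}$ therefore has weight $(a_j+z_j)^2$. By (5) and (8), a positive multiple of $f_{\theta_T}$ is within $O(K\varepsilon')$ of $g'$, and hence within $\varepsilon$ of $g_S$. The total failure probability is at most $3\delta/4$. ∎

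## B Proof of Theorem 5.3

By Theorem 5.2, it suffices to bound $E_{\rm sym}$. Let $h$ be the target. In this appendix, implied constants may depend on $h$ and $d$, and $|A|$ denotes the operator norm.

### B.1 Linearizing small rotations

Write $h$, almost everywhere, as a Boolean function of finitely many signs $\operatorname{sign}(\nu_j\cdot x-c_j)$. We may assume that the hyperplanes are distinct, with $\|\nu_j\|=1$ and $|c_j|<1$.

Call $x$ *pivotal* if flipping the sign of its nearest hyperplane changes this Boolean function. In that case, orient that hyperplane $(\nu,c)$ so that its positive side has label $+1$, and set

$$\xi(x)=\nu\cdot x-c,\qquad\varphi_x(A)=\nu\cdot Ax.$$

Otherwise set $\xi(x)=h(x)$ and $\varphi_x=0$. For a skew-symmetric matrix $A$, define

$$h_A(x)=h(e^Ax),\qquad g_A(x)=\operatorname{sign}\big(\xi(x)+\varphi_x(A)\big).$$

Let $A$ be small and suppose $h_A(x)\ne g_A(x)$. Then either $x$ is within $|A|$ of two hyperplanes, or $|\nu_j\cdot(I+A)x-c_j|\le|A|^2$ for some $j$. Since $d\ge4$, the one- and two-dimensional marginals of $x$ have bounded densities. Hence

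$$\Pr[h_A\ne g_A]=O(|A|^2).\tag{9}$$

Now condition on the value of $\nu_j\cdot x$, whose density is continuous at $c_j$. Near almost every point of the section $\{\nu_j\cdot x=c_j\}$, pivotality and orientation are locally constant. It follows that, as $n\to\infty$ through real values,

$$n\cdot\operatorname{Law}\big(n\xi(x),\varphi_x\big)\longrightarrow d\xi\otimes\mu(d\varphi)\qquad\text{vaguely}.\tag{10}$$

Here $\mu$ is a finite measure with bounded support. It is the sum, over the sections, of the law of $\varphi_x$ for uniform $x$ in the section, restricted to pivotal points and weighted by the density at $c_j$.

Define the seminorm $\|A\|_h=\int|\varphi(A)|\,d\mu$. By (9) and (10), uniformly for bounded $A$ and $B$,

$$n\Pr[h_{A/n}\ne h_{B/n}]\longrightarrow\|A-B\|_h.\tag{11}$$

**Lemma B.1.** The kernel of $\|\cdot\|_h$ is the Lie algebra of the stabilizer of $h$. Its codimension is $D$.

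*Proof.* By the triangle inequality, $\Pr[h_A\ne h]\le n\Pr[h_{A/n}\ne h]$ for every integer $n\ge1$. Together with (11), this shows that $\|A\|_h=0$ exactly when every $e^{tA}$ preserves $h$ almost everywhere.

Also, $\|A\|_h=0$ exactly when $A\nu\cdot x=0$ on each boundary piece with normal $\nu$. Such a piece affinely spans its hyperplane, so $A\nu$ is then parallel to $\nu$. Skew-symmetry forces $A\nu=0$. The kernel therefore consists of the skew-symmetric matrices that vanish on a given $k$-dimensional subspace. Its codimension is $\binom d2-\binom{d-k}2=D$. ∎

Fix a complement of the kernel and identify it with $\mathbb R^D$. On this space $\|\cdot\|_h$ is a norm.

### B.2 Lower bound

Let $Z$ be the zonoid in the dual space with support function $\frac12\|\cdot\|_h$. Its polar is $Z^\circ=\{A:\|A\|_h\le2\}$. The volume formula for zonoids and the Blaschke–Santaló inequality state that

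$$\operatorname{vol}Z=\frac1{D!}\int|\det(\varphi_1,\dots,\varphi_D)|\,d\mu^{D},\qquad\operatorname{vol}Z\cdot\operatorname{vol}Z^\circ\le(\operatorname{vol}B_2^D)^2\le\Big(\frac{2\pi e}D\Big)^D,$$

where $B_2^D$ is the Euclidean unit ball.

Put $r=D/(4\pi e)$. Let $Q$ be an open cube of side $L$. Let $\Lambda\subset Q$ be a maximal set whose points are more than $2r$ apart in $\|\cdot\|_h$. The translates of $rZ^\circ$ by $\Lambda$ cover $Q$, so

$$|\Lambda|\ge\frac{L^D}{r^D\operatorname{vol}Z^\circ}.$$

We apply Lemma 4.1 to the targets $h_{A/n}$ with $A\in\Lambda$. By (11), they are more than $2r/n$ apart for large $n$. By (9), with probability $1-O(|\Lambda|/n)$, all their labels on the sample agree with those of the $g_{A/n}$. In that event, $\Pi$ is the number of classes into which $\Lambda$ is divided by the hyperplanes

$$\{A:\ n\xi(x_i)+\varphi_{x_i}(A)=0\},\qquad i\le n.$$

By (10), these hyperplanes converge in law to a Poisson process with intensity $d\xi\otimes\mu$. Almost surely none of its hyperplanes meets $\Lambda$. Since $\Pi\le|\Lambda|$, the quantity $\limsup_n\mathbb E\Pi$ is at most the expected number of cells of this process that meet $Q$.

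Almost surely, hyperplanes of the process with linearly dependent normals have empty intersection. Adding hyperplanes one at a time then shows that the number of cells in $Q$ equals the number of subfamilies whose intersection meets $Q$, counting the empty subfamily.

The number of hyperplanes meeting $Q$ is Poisson with mean $O(L)$. So subfamilies of size less than $D$ contribute $O(L^{D-1})$ in expectation. Integrating over the offsets, subfamilies of size $D$ contribute

$$\frac{L^D}{D!}\int|\det(\varphi_1,\dots,\varphi_D)|\,d\mu^D=L^D\operatorname{vol}Z.$$

Consequently

$$\limsup_n\frac{\mathbb E\Pi}{|\Lambda|}\le r^D\operatorname{vol}Z\operatorname{vol}Z^\circ+O(1/L)\le2^{-D}+O(1/L).$$

A symmetric learner has the same error on every $h_{A/n}$ as on $h$. Apply Lemma 4.1 and let $L\to\infty$. This gives $\liminf_n nE_{\rm sym}\ge r/2=D/(8\pi e)$.

### B.3 Upper bound

We give a learner with error at most $(4D+o(1))/n$, uniformly over the orbit $\{\pm h\circ U:U\in O(d)\}$. Conjugating it by a uniformly random element of $O(d)\times\{\pm1\}$ makes it symmetric and keeps the bound.

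**First half of the sample.** Choose any consistent member of the orbit. The orbit has finite VC dimension, since its members are a fixed Boolean combination of halfspaces, up to sign. So with probability at least $1-n^{-2}$, the chosen member is within $O(\log n/n)$ of the true target (Blumer et al., 1989). Change coordinates and labels so that the chosen member is $h$.

The distance from $h$ is continuous on the compact group $O(d)\times\{\pm1\}$, and it vanishes exactly on the stabilizer. By Lemma B.1, every member of the orbit close enough to $h$ therefore equals $h_A$ almost everywhere, for some small $A\in\mathbb R^D$. By (11), its distance from $h$ is comparable to $|A|$. For large $n$, the true target is thus $h_A$ with $|A|\le n^{-3/4}$.

**Second half of the sample.** Consider the class

$$\mathcal G=\{g_B:\ B\in\mathbb R^D,\ |B|\le n^{-3/4}\}.$$

Each input cuts the parameter space by at most one affine hyperplane, so $\mathcal G$ has VC dimension at most $D$. Its members all agree with $h$ outside a set of measure $O(n^{-3/4})$.

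Outside that set, predict with $h$. Inside it, use the one-inclusion learner for $\mathcal G$. If the labels are inconsistent with $\mathcal G$, predict with $h$ everywhere.

If the labels came from $g_A$, the error relative to $g_A$ would be at most $4D/n$. By (9), the actual labels differ from those of $g_A$ with probability $O(n\cdot n^{-3/2})$. That event costs at most $O(n^{-3/4})$ in error. Also, $g_A$ is within $O(n^{-3/2})$ of $h_A$. The total error is therefore at most

$$\frac{4D}n+O(n^{-1/2})\,O(n^{-3/4})+O(n^{-3/2})+n^{-2}=\frac{4D+o(1)}n.\qquad∎$$
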